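\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\HH}{\mathbb{H}}
\DeclareMathOperator{\DD}{\mathbb{D}}

\title{Stack Distribution Matching: An Explicit Causal Isomorphism Between Memoryless Sources of Equal Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stack distribution matching (SDM) is introduced. SDM stores one real number. It writes each source symbol into this register by an arithmetic encoding step and reads one target symbol out by an arithmetic decoding step. With exact arithmetic and a uniformly distributed register, the output has exactly the law of the target discrete memoryless source (DMS). For any two finite-alphabet DMSs of equal entropy that are not relabelings of each other, stationary SDM is shown to be a finitary isomorphism. Each output is determined by finitely many present and past inputs, and each input by finitely many present and future outputs. In both directions, more than $n$ symbols are needed with probability of order $n^{-1/2}$. When the varentropies differ, a bound of Harvey and Peres shows that no finitary code, causal or not, has a smaller order. The result extends Meshalkin's code to all such pairs of sources and proves the Keane--Smorodinsky theorem without markers. When the target entropy exceeds the source entropy, the decoding delay has an exponential tail.
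\end{abstract}

\section{Introduction}

A \emph{distribution matcher} converts the symbols of a discrete memoryless source (DMS) $P$ into symbols that imitate a target DMS $Q$, in a way that can be undone. An ideal matcher would answer each input at once with one output, reproduce the target law exactly, and lose no rate. Arithmetic distribution matching (ADM), due to Baur and B\"ocherer \cite{baur}, works online and has bounded informational divergence, but its output length is random. Constant composition matchers \cite{ccdm} have a fixed rate but work on blocks. For uniform input bits and a non-uniform binary target, the divergence of one-to-one block matchers grows logarithmically with the block length \cite{geiger}. Local randomness can remove this divergence \cite{ild}.

In ergodic theory, exact and invertible conversion at one output per input is called isomorphism. Meshalkin \cite{meshalkin} found a simple isomorphism for special pairs of sources. Ornstein \cite{ornstein} proved that any two DMSs of equal entropy are isomorphic. Keane and Smorodinsky \cite{ks} made the isomorphism finitary, so that each symbol depends on a finite, random window. Del Junco \cite{deljunco90} obtained finitary isomorphisms with a causal encoder. The last two constructions use infinite hierarchies of markers, and we know of no bound on the window length for the causal one. Harvey and Peres \cite{hp} showed that the window has an infinite moment of order $1/2$ if the varentropies differ. Gabor attains all moments below $1/2$ with two-sided windows, see \cite[Section~1]{gabor}.

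The main contribution of this work is to show that the ideal matcher is obtained from the two interval operations of ADM, provided that the symbol written last is read first. We call this stack distribution matching (SDM). For finite alphabets and equal entropies, apart from the trivial case of a relabeling, SDM is a finitary isomorphism with a causal encoder and an anticausal decoder. Both window lengths have tails of exact order $n^{-1/2}$, which is optimal when the varentropies differ. Section~\ref{sec:prelim} states the problem, and Section~\ref{sec:sdm} describes SDM. Section~\ref{sec:analysis} contains the main result, Theorem~\ref{thm:main}, and treats unequal entropies. Examples follow in Section~\ref{sec:examples}. Exact real arithmetic is assumed throughout.

\section{Causal Fixed-Rate Distribution Matching}
\label{sec:prelim}

The source $P$ and the target $Q$ have finite alphabets $\mathcal X=\{1,\dots,|\mathcal X|\}$ and $\mathcal Y=\{1,\dots,|\mathcal Y|\}$ with at least two letters each. All letter probabilities are positive. Logarithms are natural, and $x^n=(x_1,\dots,x_n)$. The symbols $c$ and $C$ denote positive constants that depend only on $P$ and $Q$ and may change from line to line.

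\subsection{Interval representation}

We sort the two alphabets in opposite directions:
\begin{equation}\label{eq:order}
P(1)\le P(2)\le\cdots,\qquad Q(1)\ge Q(2)\ge\cdots.
\end{equation}
For $u\in[0,1)$, define
\begin{align*}
\psi_x(u)&=\sum_{x'<x}P(x')+P(x)u,\\
\chi_y(u)&=\sum_{y'<y}Q(y')+Q(y)u.
\end{align*}
The ranges of the maps $\psi_x$ partition $[0,1)$ into \emph{source cells}. The ranges of the maps $\chi_y$ partition it into \emph{target cells}.

\subsection{Exact matching}

Let $X=(X_t)_{t\in\mathbb Z}$ be independent and identically distributed (iid) according to $P$. A \emph{code} is a measurable map $X\mapsto Y$ that commutes with the time shift and for which $Y$ is iid according to $Q$. The code is \emph{finitary} if, almost surely, some finite window $X_{-N},\dots,X_N$ determines $Y_0$. The least such $N$ is the \emph{coding radius}. A \emph{finitary isomorphism} is a finitary code that is almost surely invertible and has a finitary inverse. The encoder is \emph{causal} if $Y_t$ is a function of $(X_s)_{s\le t}$. The decoder is \emph{anticausal} if $X_t$ is a function of $(Y_s)_{s\ge t}$.

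An isomorphism requires $\HH(P)=\HH(Q)$. Other rational rates are covered by taking blocks of symbols as letters.

\subsection{Limits on the window length}

The \emph{varentropy} $\sigma^2(P)$ is the variance of $\log P(X_0)$. By \cite[Theorem~1]{hp}, if $\HH(P)=\HH(Q)$ and $\sigma^2(P)\ne\sigma^2(Q)$, then every finitary code satisfies
\begin{equation}\label{eq:hp}
\liminf_{n\to\infty}\frac{\E[\min\{N,n\}]}{\sqrt n}>0.
\end{equation}
In particular, $\Pr(N>n)=o(n^{-1/2})$ is then impossible.

We will need the inequality behind this bound. Define the \emph{information walk} by $S_0=0$ and
\[
S_t-S_{t-1}=\xi_t=\log\frac{Q(Y_t)}{P(X_t)},\qquad t\in\mathbb Z.
\]
Its increments have mean $\HH(P)-\HH(Q)$. For any joint law with iid marginals $P$ and $Q$, the conditional probability of $Y^n$ given $X^n$ is at most $\min\{1,e^{S_n}\}$. For equal entropies, this gives
\begin{equation}\label{eq:entropy}
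\HH(Y^n|X^n)\ge\E[\max\{0,-S_n\}]=\tfrac12\E|S_n|,
\end{equation}
compare \cite[Lemma~4]{hp}.

\subsection{Preview: Meshalkin's code}
\label{sec:meshalkin}

Let $P=(\frac14,\frac14,\frac14,\frac14)$ and $Q=(\frac12,\frac18,\frac18,\frac18,\frac18)$. Write the source letters as pairs of bits, and the target letters as the words $0$, $100$, $101$, $110$, $111$. At each time, put the two source bits on a stack and take one target word off the top. The result is Meshalkin's isomorphism, as described in \cite[Section~3]{hp}. If the stack is read as the binary expansion of a number in $[0,1)$, the two operations are $\psi_x$ and $\chi_y^{-1}$. In this form they make sense for every $P$ and $Q$.

\section{Stack Distribution Matching}
\label{sec:sdm}

\subsection{Basic operations}

The matcher holds a register $u\in[0,1)$.

\subsubsection{Push}
Pushing a source letter $x$ replaces $u$ by $\psi_x(u)$. Pushing a target letter $y$ replaces $u$ by $\chi_y(u)$.

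\subsubsection{Pop}
Popping a target letter returns the index $y$ of the target cell that contains $u$ and replaces $u$ by $\chi_y^{-1}(u)$. A source letter is popped in the same way.

Last-in first-out coding is known from asymmetric numeral systems \cite{duda}, and bits-back coding \cite{bbans} interleaves pushes and pops under different distributions. Our question is whether such a register forgets its initial value when it is filled and emptied at the same rate.

\subsection{Encoder}

The encoder pushes $x_t$ and pops $y_t$, see Algorithm~\ref{alg:enc}. Thus $(y_t,u_t)$ is the unique solution of
\begin{equation}\label{eq:sdm}
\psi_{x_t}(u_{t-1})=\chi_{y_t}(u_t).
\end{equation}
It is pointed out in \cite[Section~II-E]{baur} that an arithmetic decompressor need not accept every input sequence. This difficulty does not arise here, because every register value lies in a target cell.

\begin{algorithm}
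\caption{Encoder step at time $t$}\label{alg:enc}
\begin{algorithmic}[1]
\State $v\gets\psi_{x_t}(u_{t-1})$
\State $y_t\gets$ index of the target cell that contains $v$
\State $u_t\gets\chi_{y_t}^{-1}(v)$
\end{algorithmic}
\end{algorithm}

\subsection{Decoder}

The decoder runs backward in time. It pushes $y_t$ and pops $x_t$, which solves \eqref{eq:sdm} for $(x_t,u_{t-1})$.

Suppose we reverse time, reverse both alphabets, and replace $u$ by $1-u$. This turns the decoder into the encoder for source $Q$ and target $P$, again sorted as in \eqref{eq:order}, and it turns $S_t$ into $S_{-t}$. Only the assignment of the cell boundaries changes, which affects none of the probabilities below. We refer to this as \emph{symmetry}.

\subsection{Implementation}

The register value need not be known. We say that an open interval $I\subseteq(0,1)$ \emph{survives} an input word if all initial values in $I$ produce the same output word. In this case the register map is affine and increasing on $I$, and the image of $I$ is an open subinterval of $(0,1)$. Survival is tested by propagating the two end points of $I$ and checking that no target cell boundary falls strictly between them. The same definition applies to the decoder.

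The \emph{memory} $M_t$ is the least $n\ge1$ such that $(0,1)$ survives the encoder input $X_{t-n+1},\dots,X_t$. The \emph{delay} $D_t$ is the least $n\ge1$ such that $(0,1)$ survives the decoder input $Y_{t+n-1},\dots,Y_t$. Both are infinite if no such $n$ exists. Hence $Y_t$ can be computed from $M_t$ inputs, and $X_t$ from $D_t$ outputs, without knowledge of the register and without error. Looking back until all initial values agree is the idea of coupling from the past \cite{pw}. We write $M=M_0$ and $D=D_0$.

\section{Analysis}
\label{sec:analysis}

\subsection{Informational divergence}

\begin{proposition}\label{prop:exact}
Let $U_0$ be uniform on $[0,1)$ and independent of the iid input $X^n$. Then $U_n$ is uniform and independent of $Y^n$, and $\DD(P_{Y^n}\Vert Q^n)=0$.
\end{proposition}
\begin{IEEEproof}
The map $(u,x)\mapsto\psi_x(u)$ is a bijection onto $[0,1)$. It carries the product of the uniform law and $P$ to the uniform law. The same holds for $\chi$ and $Q$. Hence $(Y_1,U_1)$ has the product law, and the claim follows by induction.
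\end{IEEEproof}

To define \emph{stationary operation}, take three independent objects: a uniform $U_0$, iid symbols $X_1,X_2,\dots$ with law $P$, and iid symbols $Y_0,Y_{-1},\dots$ with law $Q$. Run the encoder forward and the decoder backward from time $0$. By Proposition~\ref{prop:exact}, the triple $((Y_s)_{s\le t},U_t,(X_s)_{s>t})$ has the same law for every $t$. Therefore $(X_t,U_t,Y_t)_{t\in\mathbb Z}$ is stationary, $X$ and $Y$ are iid, and the past and the future are conditionally independent given $U_t$. All probabilities below refer to this process.

\subsection{Survival and restarts}

By \eqref{eq:sdm}, changing $U_0$ to $U_0+\delta$ changes $U_t$ to $U_t+\delta e^{-S_t}$. The letters stay the same exactly as long as these values remain in $[0,1)$. This holds in both time directions. Define
\[
L_t=U_te^{S_t},\qquad R_t=(1-U_t)e^{S_t}.
\]
The initial values that produce $Y^n$ from $X^n$ form the interval
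\begin{equation}\label{eq:J}
J_n=\Big[U_0-\min_{0\le t\le n}L_t,\ U_0+\min_{0\le t\le n}R_t\Big).
\end{equation}
Given $(X^n,Y^n)$, the value $U_0$ is uniform on $J_n$.

Let $\tau\ge1$ be the least $n$ such that $(0,1)$ does not survive $X^n$. At time $\tau$ we restart with the full interval $(0,1)$, and we continue in this way. The \emph{restart times}, which include time $0$, have iid increments distributed as $\tau$. Let $\pi_n$ be the probability that $n$ is a restart time. If $n\ge1$ is not a restart time, then $(0,1)$ survives from the last restart to time $n$, so $M_n\le n$. This observation and a decomposition by the last restart give, for $n\ge1$,
\begin{equation}\label{eq:renewal}
\Pr(M>n)\le\pi_n,\qquad \sum_{s=0}^n\pi_s\Pr(\tau>n-s)=1.
\end{equation}

By \eqref{eq:order}, the increment $\xi_1$ is a non-increasing function of the point $\psi_{X_1}(U_0)$. It vanishes identically only if $P$ and $Q$ are the same uniform distribution. In every other case with $\HH(P)\ge\HH(Q)$, it is positive on the leftmost piece of $[0,1)$, that is,
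\begin{equation}\label{eq:rho}
\rho=P(1)/Q(1)<1.
\end{equation}
Then $(0,1)$ survives the word $1^j$ of $j$ ones, with image $(0,\rho^j)$.

Homburg and Kalle \cite{hk} study related random compositions of affine maps with integer expansion and contraction factors. They also use contracting words and restarts, and they prove synchronization along a set of times of density one when the Lyapunov exponent is zero. In our setting $S_t$ is in general not a sum of independent terms, since $Y_t$ depends on the register.

\subsection{Memory and delay}

\begin{theorem}\label{thm:main}
Let $P$ and $Q$ be distributions on finite alphabets, sorted as in \eqref{eq:order}. Suppose that $\HH(P)=\HH(Q)$ and that $Q$ is not a permutation of $P$. Then, for all $n\ge1$,
\[
\frac{c}{\sqrt n}\le\Pr(M>n)\le\frac{C}{\sqrt n},\quad
\frac{c}{\sqrt n}\le\Pr(D>n)\le\frac{C}{\sqrt n}.
\]
In particular, stationary SDM is a finitary isomorphism with a causal encoder and an anticausal decoder.
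\end{theorem}
\begin{IEEEproof}
The tail bounds are proved in Appendix~\ref{app:main}. They imply that all $M_t$ and $D_t$ are almost surely finite. So $Y$ is a causal finitary function of $X$, and $X$ is an anticausal finitary function of $Y$. Both functions commute with the shift, and they are inverse to each other almost surely.
\end{IEEEproof}

If $Q$ is a permutation of $P$, relabeling is an isomorphism of the same kind. Such an isomorphism therefore exists for all pairs of equal entropy. By \eqref{eq:hp}, the order $n^{-1/2}$ is optimal among all finitary codes when $\sigma^2(P)\ne\sigma^2(Q)$, so causality costs at most a constant factor in that bound. We do not claim optimality for equal varentropies, where some pairs admit two-sided codes with lighter tails \cite[Theorem~2]{hp}. Our proof does not give explicit constants.

The theorem rests on the following property of the information walk, which holds even if the varentropies agree.

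\begin{proposition}\label{prop:walk}
Under the assumptions of Theorem~\ref{thm:main},
\begin{enumerate}
\item[(a)] $\E|S_n|\ge c\sqrt n$ for all $n\ge1$;
\item[(b)] $\inf_{t\ge0}S_t=\inf_{t\le0}S_t=-\infty$ almost surely.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:walk}.
\end{IEEEproof}

Theorem~\ref{thm:main} also describes a matcher that starts at time $0$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, start the encoder with a uniform $U_0$, so that $Y^n$ is exactly iid. From $Y^n$ alone, the decoder recovers all but an expected number $O(\sqrt n)$ of the symbols of $X^n$, and it knows which symbols are missing. Replacing $U_0$ by any other value changes an expected number $O(\sqrt n)$ of the symbols of $Y^n$.
\end{corollary}
\begin{IEEEproof}
The symbol $X_t$ is recovered if $D_t\le n-t+1$. The symbol $Y_t$ does not depend on $U_0$ if $M_t\le t$. Sum the tail bounds over $t$.
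\end{IEEEproof}

\subsection{Unequal entropies}

The same recursion can be used with an entropy gap.

\begin{proposition}\label{prop:gap}
If $\HH(P)>\HH(Q)$, then $\Pr(M>n)\le Ce^{-cn}$. If $\HH(P)<\HH(Q)$, then $\Pr(D>n)\le Ce^{-cn}$.
\end{proposition}
\begin{IEEEproof}
By symmetry, assume $\mu=\HH(P)-\HH(Q)>0$. The law of large numbers for $X$ and for $Y$ gives $S_t/t\to\mu$. By the Borel--Cantelli lemma, $U_t\ge t^{-2}$ for all large $t$. Hence $L_t\to\infty$, and $L_t$ attains its minimum over $t\ge0$. By stationarity, $L_t\ge L_0$ for all $t\ge0$ with positive probability. So for some $\varepsilon>0$, the interval $(0,\varepsilon)$ survives forever with positive probability. Prefixing a word $1^j$ and using \eqref{eq:rho} gives $\Pr(\tau=\infty)>0$.

If $\tau=n$, then $\min\{L_n,R_n\}<1$ by \eqref{eq:J}. Since $U_n$ is uniform,
\[
\Pr(\tau=n)\le\Pr(S_n\le\mu n/2)+2e^{-\mu n/2}.
\]
This decays exponentially, by Hoeffding's inequality for the two iid sums that make up $S_n$. Thus $g=\E[z^\tau;\tau<\infty]<1$ for some $z>1$. Then $\sum_n\pi_nz^n=1/(1-g)$ is finite, and \eqref{eq:renewal} completes the proof.
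\end{IEEEproof}

For $\HH(P)>\HH(Q)$, causal finitary codes were constructed in \cite{deljunco81}, and two-sided codes with exponential tails in \cite{hhpr}. For $\HH(P)<\HH(Q)$, the initial register serves as local randomness that the decoder does not need to know.

\section{Examples}
\label{sec:examples}

For the pair of Section~\ref{sec:meshalkin}, each step adds one bit to the stack or removes one, with equal probability. So $\Pr(M>n)$ is the probability that a simple random walk is negative at all times $1,\dots,n$. This is asymptotic to $1/\sqrt{2\pi n}$, in agreement with Theorem~\ref{thm:main}.

For probabilistic shaping, let $P$ be uniform on four letters. Let $Q(y)$ be proportional to $e^{-\nu(2y-1)^2}$ for $y=1,\dots,8$, with $\nu>0$ chosen so that $\HH(Q)=\log4$. SDM turns each pair of data bits into one amplitude as soon as the pair arrives. The amplitudes are exactly iid with law $Q$, and no rate is lost. Since $\sigma^2(P)=0<\sigma^2(Q)$, the delay tail has the optimal order. For any smaller $\nu>0$, Proposition~\ref{prop:gap} gives an exponential delay tail.

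\appendices

\section{Proof of Proposition~\ref{prop:walk}}
\label{app:walk}

We first show that $\xi_1$ cannot be approximated by differences $f(U_0)-f(U_1)$. This is where the order \eqref{eq:order} is used.

\subsection{An integrated equation}

The point $V_t=\psi_{X_t}(U_{t-1})$ is uniform on $[0,1)$. We regard $X_1,Y_1,U_0,U_1$ and $\xi_1$ as functions of $V_1$. For a function $F$ on $[0,1)$, define
\[
(\Lambda F)(V_1)=P(X_1)F(U_0)-Q(Y_1)F(U_1).
\]
Let $f$ be bounded and measurable with $\int_0^1f=0$, and let $F(u)=\int_0^uf$. A complete source cell contributes zero to the integral of $f(U_0)$. A complete target cell contributes zero to the integral of $f(U_1)$. Therefore
\begin{equation}\label{eq:primitive}
\int_0^v\big[f(U_0)-f(U_1)\big]\,dV_1=(\Lambda F)(v).
\end{equation}

Since $Q$ is not a permutation of $P$, there is an integer $p\ge2$ for which
\[
\alpha=\Big(\sum_xP(x)^{p+1}\Big)^{1/p},\quad
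\beta=\Big(\sum_yQ(y)^{p+1}\Big)^{1/p}
\]
are different. Indeed, after common entries are cancelled, the largest remaining entry dominates for large $p$. Now $X_1$ is independent of $U_0$, and $Y_1$ is independent of $U_1$. So for every $F\in L^p(0,1)$, the two terms of $\Lambda F$ have norms $\alpha\|F\|_p$ and $\beta\|F\|_p$. Hence
\begin{equation}\label{eq:coercive}
|\alpha-\beta|\,\|F\|_p\le\|\Lambda F\|_p\le(\alpha+\beta)\|F\|_p.
\end{equation}

Let $b(v)=\int_0^v\xi_1\,dV_1$. The integrand is non-increasing, has mean zero, and does not vanish identically. Thus $b$ is concave, $b(0)=b(1)=0$, and $b>0$ on $(0,1)$.

\subsection{The equation has no solution}

We claim that
\begin{equation}\label{eq:gamma}
\gamma=\inf_f\E\big|\xi_1+f(U_1)-f(U_0)\big|>0,
\end{equation}
where $f$ ranges over the bounded measurable functions.

Suppose that the expectation tends to zero along a sequence $f_j$. We may take each $f_j$ to have mean zero. By \eqref{eq:primitive}, the primitives $F_j$ satisfy $\Lambda F_j\to b$ uniformly. By \eqref{eq:coercive}, they converge in $L^p$ to some $F$ with $\Lambda F=b$. Almost surely, for all $t$,
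\begin{equation}\label{eq:cohom}
P(X_t)F(U_{t-1})=Q(Y_t)F(U_t)+b(V_t).
\end{equation}

Consider the event $F(U_0)<0$. On it, $F(U_t)<0$ for all $t\ge0$, and \eqref{eq:cohom} gives
\[
\log|F(U_n)|=\log|F(U_0)|-S_n+\sum_{t=1}^n\eta_t,
\]
where
\[
\eta_t=\log\Big(1+\frac{b(V_t)}{P(X_t)|F(U_{t-1})|}\Big).
\]
The sequence $\eta_t$ is stationary with values in $(0,\infty]$. By the ergodic theorem, the averages of $\min\{\eta_t,1\}$ have an almost surely positive limit. Also $S_n/n\to0$, by the law of large numbers for $X$ and for $Y$. So $|F(U_n)|\to\infty$ on this event. The variables $F(U_n)$ are finite and identically distributed, so the event has probability zero.

Hence $F\ge0$ almost everywhere, and \eqref{eq:cohom} then gives $F>0$ almost everywhere. It follows that
\[
\log\frac{F(U_{t-1})}{F(U_t)}=\xi_t+\log\Big(1+\frac{b(V_t)}{Q(Y_t)F(U_t)}\Big).
\]
The same argument, run backward in time, yields $F(U_{-n})\to\infty$ almost surely. This is again impossible, which proves \eqref{eq:gamma}.

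\subsection{Proof of (a)}

We use an averaged martingale approximation, as in \cite{ww}. Let $\varphi_j(u)=\E[S_j|U_0=u]$ and
\[
d_j=\xi_1+\varphi_{j-1}(U_1)-\varphi_j(U_0).
\]
For $0\le t\le n$, we have
\[
\E[S_n|U_0,X^t]=S_t+\varphi_{n-t}(U_t).
\]
The increments of this martingale are distributed as $d_n,\dots,d_1$. By orthogonality,
\[
\|S_n\|_2^2=\|\varphi_n\|_2^2+\sum_{j=1}^n\|d_j\|_2^2.
\]
For $f=\frac1n\sum_{j=0}^{n-1}\varphi_j$, we have
\[
\xi_1+f(U_1)-f(U_0)=\frac1n\sum_{j=1}^nd_j+\frac1n\varphi_n(U_0).
\]
The right side has $L^2$ norm at most $2\|S_n\|_2/\sqrt n$. By \eqref{eq:gamma}, $\E S_n^2\ge\gamma^2n/4$.

Since $S_n$ is the difference of two sums of bounded, centered, iid variables, $\E S_n^4\le Cn^2$. H\"older's inequality $\E S_n^2\le(\E|S_n|)^{2/3}(\E S_n^4)^{1/3}$ now gives (a).

\subsection{Proof of (b)}

The event $A=\{\inf_{t\ge0}S_t>-\infty\}$ is shift invariant. Let $h(u)=\Pr(A|U_0=u)$. Then $h(U_t)=\Pr(A|U_0,X^t)$ converges almost surely to the indicator $1_A$. The law of $h(U_t)-1_A$ does not depend on $t$, so $h(U_0)=h(U_1)=1_A$ almost surely.

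Apply \eqref{eq:primitive} to $f=h-\Pr(A)$. We get $\Lambda F=0$, and so $F=0$ by \eqref{eq:coercive}. Thus $h$ is constant almost everywhere, and $\Pr(A)$ is $0$ or $1$.

If $\Pr(A)=1$, then $\max\{0,-S_n\}/\sqrt n$ tends to zero almost surely and is bounded in $L^2$. Its mean $\E|S_n|/(2\sqrt n)$ then tends to zero, contrary to (a). So $\Pr(A)=0$. The statement for $t\le0$ follows by symmetry.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We show that the full interval survives for a discounted mean time of order at least $\sqrt T$, where $T$ is the discount horizon. The entropy bound \eqref{eq:entropy} supplies intervals that survive this long, but they could be very short. We exclude this by playing the encoder against the decoder.

Fix an integer $T\ge2$ and let $\lambda=1-1/T$, so that $\lambda^T\ge1/4$. No constant below depends on $T$. The superscript $+$ refers to the encoder and $-$ to the decoder. The subscript $i\in\{0,1\}$ refers to an end of the unit interval.

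For $0<a\le1$, let $I_0(a)=(0,a)$ and $I_1(a)=(1-a,1)$. Define
\begin{align*}
G_i^\pm(a)&=\sum_{n\ge0}\lambda^n\Pr\big(I_i(a)\text{ survives $n$ steps}\big),\\
\Gamma^\pm&=G_0^\pm(1)=G_1^\pm(1).
\end{align*}
Each $G_i^\pm$ is non-increasing. By \eqref{eq:J} and its backward version, for almost every $a$,
\[
G_0^\pm(a)=\sum_{n\ge0}\lambda^n\Pr\big(L_{\pm t}\ge L_0,\ 1\le t\le n\,\big|\,U_0=a\big).
\]
The same formula holds for $G_1^\pm(a)$, with $R$ in place of $L$ and the condition $U_0=1-a$. Define $K_i^\pm(a)$ by these formulas with strict inequalities, and put
\[
N_i^\pm=\int_0^1K_i^\pm(a)\,da.
\]
Then $K_i^\pm\le G_i^\pm$ almost everywhere, and $N_i^\pm\ge1$.

\subsection{Decomposition at the minimum}

This step follows the classical Wiener--Hopf decomposition of random walks \cite[Chapter~XII]{feller}. The first minimizer of $L_0,\dots,L_n$ equals $s$ exactly when $L_t>L_s$ for $0\le t<s$ and $L_t\ge L_s$ for $s<t\le n$. Given the uniform variable $U_s$, these two events are independent. Their joint probabilities sum to one over $s=0,\dots,n$. Multiply by $\lambda^n$ and sum over $n$. Doing the same for the last minimizer, and for $R$, we obtain
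\begin{equation}\label{eq:wh}
\int_0^1K_i^-G_i^+\,da=\int_0^1K_i^+G_i^-\,da=T.
\end{equation}

It follows that, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:product}
\int_0^\varepsilon K_i^+\,da\ \int_0^\varepsilon K_i^-\,da\le2\varepsilon T.
\end{equation}
To see this, write the left side as the integral of $K_i^+(a)K_i^-(a')$ over $(0,\varepsilon)^2$. For $a'\le a$ we have $K_i^+(a)\le G_i^+(a')$. So this half of the square contributes at most $\varepsilon T$, by \eqref{eq:wh}. The other half is bounded in the same way.

\subsection{A lower bound from entropy}

Let $h_t=\HH(Y_t|X^t,Y^{t-1})$. Given $(X^t,Y^{t-1})$, the value $U_0$ is uniform on $J_{t-1}$. The possible values of $Y_t$ split $J_{t-1}$ into $j\le|\mathcal Y|$ consecutive intervals, with positive relative lengths $\theta_1,\dots,\theta_j$. In passing to $J_t$, the left end moves with conditional probability $\ell_0=1-\theta_1$. The right end moves with conditional probability $\ell_1=1-\theta_j$.

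Let $\theta^*$ be the largest of the relative lengths. If $j\ge2$, then $\ell_0+\ell_1\ge1$ and both terms are at least $1-\theta^*$. Hence $1-\theta^*\le2\ell_0\ell_1$, which also holds for $j=1$. Every $\theta\in\{\theta_1,\dots,\theta_j\}$ satisfies
\[
\theta\log(1/\theta)\le\sqrt\theta\,(1-\theta)\le\sqrt{1-\theta^*}.
\]
By the Cauchy--Schwarz inequality,
\[
h_t\le|\mathcal Y|\sqrt{2\,\E\ell_0\,\E\ell_1}.
\]

By \eqref{eq:J}, the left end moves at time $t$ exactly when $L_t<L_s$ for all $0\le s<t$. By stationarity,
\[
\E\ell_0=\Pr(L_{-s}>L_0,\ 1\le s\le t),
\]
and the same holds for $\ell_1$ and $R$. A second use of the Cauchy--Schwarz inequality gives
\[
|\mathcal Y|\sqrt{2N_0^-N_1^-}\ge\sum_{t\ge1}\lambda^th_t\ge\tfrac14\HH(Y^T|X^T).
\]
By \eqref{eq:entropy} and Proposition~\ref{prop:walk}(a), the right side is at least $c\sqrt T$. Together with symmetry, this gives a constant $c_1>0$ with
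\begin{equation}\label{eq:ends}
N_0^-N_1^-\ge c_1T,\qquad N_0^+N_1^+\ge c_1T.
\end{equation}
Multiply these two inequalities, and apply \eqref{eq:product} with $\varepsilon=1$ at the end $1-i$. With $\kappa=\min\{1,c_1^2/2\}$, we get
\begin{equation}\label{eq:kappa}
N_i^+N_i^-\ge\kappa T,\qquad i=0,1.
\end{equation}

\subsection{Comparison with the full interval}

We need two facts. Each holds for both signs and both ends.
\begin{enumerate}
\item[(F1)] For every $\varepsilon\in(0,1)$ there is $c(\varepsilon)>0$ such that $\Gamma^\pm\ge c(\varepsilon)G_i^\pm(\varepsilon)$ for all $T\ge2$.
\item[(F2)] For every $B>0$ there is $\varepsilon\in(0,1)$ such that $G_i^\pm(\varepsilon)\ge B\,\Gamma^\pm$ for all sufficiently large $T$.
\end{enumerate}
By symmetry, it suffices to prove them for the encoder.

For (F1), we find a word $w$ that $(0,1)$ survives with image inside $I_i(\varepsilon)$. Prefixing $w$ to the input then gives (F1) with $c(\varepsilon)=2^{-|w|}P(w)$, where $|w|$ is the length of $w$.

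For $i=0$, take $w=1^j$ with $\rho^j\le\varepsilon$. For $i=1$, note that $\inf_{t\le0}L_t=0$ almost surely, by Proposition~\ref{prop:walk}(b). Choose a realization with this property, with $U_0>1-\varepsilon/2$, and with all $U_t>0$. Let $s<0$ be the largest negative index with $L_s<\varepsilon/2$. Then $L_t>L_s$ for $s<t\le0$. So $(0,U_s)$ survives $X_{s+1},\dots,X_0$, and its image is
\[
(U_0-L_s,\,U_0)\subseteq I_1(\varepsilon).
\]
Let $w$ be this word, preceded by $1^j$ with $\rho^j\le U_s$.

For (F2), note that if $(0,1)$ survives $X^n$, then its image has length $e^{-S_n}\le1$. Proposition~\ref{prop:walk}(b) therefore gives $\tau<\infty$ almost surely, and so $\sum_s\pi_s=\infty$. Choose $m$ with $\sum_{s\le m}\pi_s\ge2B$.

There are finitely many input words of length $m$. Each of them splits $[0,1)$ into finitely many intervals of constant output. Hence, for small $\varepsilon$, the interval $I_i(\varepsilon)$ survives all these words. If the last restart up to time $n$ occurs at a time $s\le m$, then $I_i(\varepsilon)$ survives $X^s$, and its image survives the remaining $n-s$ steps. Thus
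\[
G_i^+(\varepsilon)\ge\Gamma^+\sum_{s\le m}\pi_s\lambda^s.
\]
This is at least $B\,\Gamma^+$ as soon as $\lambda^m\ge1/2$.

\subsection{The full interval survives}

Fix $i$ and drop it from the notation. Let $\varepsilon_0=\kappa/16$. At least one of the two signs satisfies
\[
\int_0^{\varepsilon_0}K^\pm\,da\le N^\pm/2.
\]
Otherwise, by \eqref{eq:kappa}, the product of the two integrals would exceed $\kappa T/4$, whereas \eqref{eq:product} bounds it by $\kappa T/8$.

The rest of the argument is the same for both signs, so suppose that this sign is $+$. Then
\[
N^+/2\le\int_{\varepsilon_0}^1K^+\,da\le G^+(\varepsilon_0).
\]
By (F1), $\Gamma^+\ge c_2N^+$ with $c_2=c(\varepsilon_0)/2$.

Apply (F2) with $B=2/(c_2\kappa)$, and call the resulting length $\varepsilon_1$. For large $T$, we have $G^+(\varepsilon_1)\ge2N^+/\kappa$. By \eqref{eq:wh}, the monotonicity of $G^+$, and \eqref{eq:kappa},
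\[
\int_0^{\varepsilon_1}K^-\,da\le\frac{T}{G^+(\varepsilon_1)}\le\frac{\kappa T}{2N^+}\le\frac{N^-}{2}.
\]
As before, it follows that $G^-(\varepsilon_1)\ge N^-/2$. By (F1), $\Gamma^-\ge c(\varepsilon_1)N^-/2$.

We have shown that $\Gamma^\pm\ge cN_i^\pm$ for both signs, both ends, and all large $T$. By \eqref{eq:ends},
\begin{equation}\label{eq:survival}
\Gamma^\pm\ge c\sqrt{N_0^\pm N_1^\pm}\ge c\sqrt T.
\end{equation}
Since $\Gamma^\pm\ge1$, decreasing $c$ gives $\Gamma^\pm\ge c\sqrt T$ for all $T\ge2$.

\subsection{The tail bounds}

The identity in \eqref{eq:renewal} gives $\Gamma^+\sum_{s\ge0}\pi_s\lambda^s=T$. The inequality in \eqref{eq:renewal} and the bound \eqref{eq:survival} then give
\begin{equation}\label{eq:upper}
\sum_{s=1}^T\Pr(M>s)\le4\sum_{s\ge0}\pi_s\lambda^s\le C\sqrt T.
\end{equation}
The terms on the left are non-increasing, so $\Pr(M>T)\le C/\sqrt T$. Both bounds are trivial for $T=1$.

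For the lower bound, note that the event $\{M_t\le t\}$ is determined by $X^t$, and that $X^t$ determines $Y_t$ on this event. By \eqref{eq:entropy} and Proposition~\ref{prop:walk}(a),
\[
\log|\mathcal Y|\sum_{t=1}^n\Pr(M>t)\ge\HH(Y^n|X^n)\ge c\sqrt n.
\]
Use this bound at $jn$ and \eqref{eq:upper} at $n$. For every integer $j\ge2$,
\[
jn\Pr(M>n)\ge\sum_{n<t\le jn}\Pr(M>t)\ge(c\sqrt j-C)\sqrt n.
\]
A sufficiently large fixed $j$ gives $\Pr(M>n)\ge c/\sqrt n$. The bounds for $D$ follow by symmetry.

\end{document}
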